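# A Short Proof of the Loss Equivalence in Scalable Frequentist Model Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhu, Wang, Zhang, and Liang (2022) proved that averaging $p$ univariate regressions on the left singular vectors of the predictor matrix has asymptotically the same minimum loss as averaging all $2^p$ subset regressions. This article derives their theorem in a few lines from the Pythagorean identity and one variance calculation. The predictor matrix has full column rank and is fixed or conditioned on, the errors are uncorrelated, and $p$ is of smaller order than the minimum risk $\xi_n$. Bounded variances replace their bounded fourth moments, and the ratio of the minimum losses tends to one in mean at the rate $p/\xi_n$. Under their additional bounds on the singular vectors and the mean vector, the same argument gives the asymptotic optimality of the scalable Mallows and Jackknife estimators.

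**KEYWORDS:** Approximation error; Asymptotic optimality; Jackknife criterion; Mallows criterion; Orthogonal projection

## 1. Introduction

Least squares model averaging estimates a mean vector by a weighted combination of regression fits. Common rules for the weights minimize a Mallows criterion (Hansen 2007) or a leave-one-out criterion (Hansen and Racine 2012). If every subset of $p$ predictors is a candidate, these rules involve $2^p$ weights. Zhu et al. (2022) reduced the number to $p$ by means of the singular value decomposition (SVD). Their main theorem says that this reduction leaves the minimum loss asymptotically unchanged when the errors have bounded fourth moments and $p$ is negligible relative to the minimum risk. Their second theorem says that, under two more conditions, the Mallows and Jackknife weights attain this loss asymptotically.

Optimality results of this kind are usually proved by approximating the loss uniformly over the weight set. Hansen (2007) did so using the work of Li (1987), and Wan et al. (2010) and Zhang (2021) treated continuous weights and non-nested models under restrictions on the number of candidates. Peng (2025) gave finite-sample risk bounds and studied the limits of all-subset averaging.

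Closer to our argument are results that compare an average with a single model. Fang et al. (2023) showed that, when all of a set of nested candidates are under-fitted, the selected weights concentrate on the largest one. Xu and Zhang (2024) analyzed loss optimality by using the true model as a reference. Peng and Yang (2022), Xu and Zhang (2022), and Cui and Yang (2026) studied when the best average and the best single model have equivalent risks.

In this article, the reference is the full model. Every average, scalable or traditional, lies in the column space of the predictors, so its loss is at least the squared distance from the mean vector to that space. Both families contain the full least squares fit, whose loss exceeds this lower bound by $O(p)$ in expectation. The condition on the minimum risk makes the excess negligible, and the main theorem follows. The proof needs no uniform approximation, no concentration inequality for quadratic forms, and no correspondence between the two sets of weights.

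The tools are standard. Besides the Pythagorean identity, the proof of the second theorem uses the familiar comparison of a criterion at its minimizer and at a fixed competitor. It also bounds the leave-one-out correction by the largest leverage, an idea found in Li (1987) and Hansen and Racine (2012). The only earlier proofs of the two theorems that we know of are in the supplement to Zhu et al. (2022). That supplement was not available to us, so our comparisons refer to the conditions and the proof route given in their main text.

Section 2 defines the estimators and states the main theorem. Section 3 treats the Mallows and Jackknife weights, Section 4 considers random predictors, and Section 5 concludes. Complete proofs of both theorems follow in the supplementary materials at the end of the article.

## 2. Scalable Model Averaging

### 2.1. Traditional Estimators

Let
$$
\mathbf y=\boldsymbol\mu+\mathbf e\in\mathbb R^n,
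$$
where the errors $e_i$ are uncorrelated, with mean zero and variances $\sigma_i^2$. The $n\times p$ predictor matrix $\mathbf X$ has rank $p$, where $1\le p<n$ and $p$ may grow with $n$. Linearity is only a working assumption, so $\boldsymbol\mu$ need not belong to the column space $\operatorname{col}(\mathbf X)$. Except in Section 4, $\mathbf X$ and $\boldsymbol\mu$ are nonrandom. Write $\mathbf H=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$, and let $\|\cdot\|$ be the Euclidean norm of a vector or the spectral norm of a matrix.

For $m=1,\ldots,2^p$, let $\tilde{\boldsymbol\mu}_m$ be the least squares fit on the $m$th subset of the columns of $\mathbf X$. The empty subset has fit $\mathbf 0$. For $\tilde{\mathbf w}$ in the unit simplex $\tilde{\mathcal H}$ of $\mathbb R^{2^p}$, the traditional estimator and its loss are
$$
\tilde{\boldsymbol\mu}(\tilde{\mathbf w})=\sum_{m=1}^{2^p}\tilde w_m\tilde{\boldsymbol\mu}_m,
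\qquad
\tilde L(\tilde{\mathbf w})=\|\tilde{\boldsymbol\mu}(\tilde{\mathbf w})-\boldsymbol\mu\|^2 .
$$

### 2.2. Scalable Estimators

Let $\mathbf X=\mathbf U\mathbf D\mathbf V^\top$ be an SVD, where $\mathbf U=(u_{ij})$ is $n\times p$ with orthonormal columns $\mathbf u_{(1)},\ldots,\mathbf u_{(p)}$. Put $\mathbf H_j=\mathbf u_{(j)}\mathbf u_{(j)}^\top$. For $\mathbf w\in\mathcal H=[0,1]^p$, the scalable estimator of Zhu et al. (2022) and its loss are
$$
\hat{\boldsymbol\mu}(\mathbf w)=\sum_{j=1}^p w_j\mathbf H_j\mathbf y,
\qquad
L(\mathbf w)=\|\hat{\boldsymbol\mu}(\mathbf w)-\boldsymbol\mu\|^2 .
$$
Since $\sum_j\mathbf H_j=\mathbf H$, the weight vector $\mathbf 1=(1,\ldots,1)^\top$ gives the full least squares fit $\mathbf H\mathbf y$.

### 2.3. Equivalence of the Minimum Losses

Let $\xi_n=\inf_{\mathbf w\in\mathcal H}E\{L(\mathbf w)\}$. Limits are taken as $n\to\infty$, and constants do not depend on $n$.

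**Condition C.1′.** $\max_i\sigma_i^2\le\bar\sigma^2$ for a positive constant $\bar\sigma^2$.

**Condition C.2.** $p/\xi_n\to0$.

*Remark.* Condition C.2 is that of Zhu et al. (2022). Their Condition C.1 is $\max_iE(e_i^4)\le c_1$, which implies C.1′ with $\bar\sigma^2=\sqrt{c_1}$.

**Theorem 1.** *Under Condition C.1′, whenever $\xi_n>\bar\sigma^2p$,*
$$
E\left|\frac{\inf_{\mathbf w\in\mathcal H}L(\mathbf w)}{\inf_{\tilde{\mathbf w}\in\tilde{\mathcal H}}\tilde L(\tilde{\mathbf w})}-1\right|
\le\frac{\bar\sigma^2p}{\xi_n-\bar\sigma^2p}. \tag{1}
$$
*Hence, under Conditions C.1′ and C.2, the ratio tends to one in mean and in probability.*

By the remark, this contains Theorem 1 of Zhu et al. (2022). It also weakens their moment condition and supplies a finite-sample bound. The proof uses only that both families of estimators lie in $\operatorname{col}(\mathbf X)$ and contain $\mathbf H\mathbf y$. In particular, any orthonormal basis of $\operatorname{col}(\mathbf X)$ can replace the singular vectors.

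## 3. Scalable MMA and JMA

For Mallows model averaging (MMA), let $\hat\sigma^2=\|\mathbf y-\mathbf H\mathbf y\|^2/(n-p)$ and
$$
\mathcal M(\mathbf w)=\|\mathbf y-\hat{\boldsymbol\mu}(\mathbf w)\|^2+2\hat\sigma^2\mathbf w^\top\mathbf 1 .
$$
For Jackknife model averaging (JMA), let $\mathbf D_j=\operatorname{diag}\{(1-u_{ij}^2)^{-1}:1\le i\le n\}$ and
$$
\mathbf H_j^{\rm JMA}=\mathbf D_j(\mathbf H_j-\mathbf I_n)+\mathbf I_n,
\qquad
\mathcal J(\mathbf w)=\Big\|\mathbf y-\sum_{j=1}^pw_j\mathbf H_j^{\rm JMA}\mathbf y\Big\|^2 .
$$
Let $\hat{\mathbf w}_{\rm MMA}$ and $\hat{\mathbf w}_{\rm JMA}$ be measurable minimizers of $\mathcal M$ and $\mathcal J$ over $\mathcal H$.

**Condition C.3.** $\max_{i,j}u_{ij}^2\le c_2/n$ for a constant $c_2$.

**Condition C.4.** $\|\boldsymbol\mu\|^2\le c_3n$ for a constant $c_3$.

*Remark.* Both conditions are those of Zhu et al. (2022). Under C.3, the matrices $\mathbf D_j$ are well defined once $n>c_2$.

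**Theorem 2.** *Under Conditions C.1′ and C.2–C.4, for $\hat{\mathbf w}=\hat{\mathbf w}_{\rm MMA}$ and for $\hat{\mathbf w}=\hat{\mathbf w}_{\rm JMA}$,*
$$
E\left|\frac{L(\hat{\mathbf w})}{\inf_{\tilde{\mathbf w}\in\tilde{\mathcal H}}\tilde L(\tilde{\mathbf w})}-1\right|=O(p/\xi_n). \tag{2}
$$
*Hence both ratios tend to one in mean and in probability. Condition C.3 is not needed for MMA.*

This contains Theorem 2 of Zhu et al. (2022), who explain their result by combining their Theorem 1 with the optimality theory for MMA and JMA. Our proof does not need that theory. It suffices that the selected weights score at least as well as $\mathbf w=\mathbf 1$.

## 4. Extension to Random Predictors

When $(\mathbf X,\boldsymbol\mu)$ is random, we take all moments, including the risk in $\xi_n$, conditionally on it. This is the usual convention; see, for example, Xu and Zhang (2024). Suppose that C.2 holds in probability and that the other assumptions hold almost surely with nonrandom constants. The proofs then give (1) and (2) for conditional expectations on the event $\{\xi_n\ge2\bar\sigma^2p\}$, whose probability tends to one. By the conditional Markov inequality and bounded convergence, all the ratios tend to one in probability.

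The convention matters. If the sampling distribution may depend on $n$, the equivalence can fail when $\xi_n$ is defined by the unconditional risk, even with normal errors. The following example shows this and is not used in the proofs.

*Example 1 (Unconditional risk).* Let the rows of $\mathbf X$ be $(1,z_i)$, where the $z_i$ are independent, equal to $0$ with probability $n^{-2}$, and otherwise equally likely to be $1$ or $-1$. Set $\mu_i=n^2$ if $z_i=0$ and $\mu_i=1$ otherwise. The errors are independent $N(0,1)$ variables, independent of $\mathbf X$. On the exponentially unlikely event that $\mathbf X$ has rank one, define the estimators arbitrarily.

The event $(z_1,z_2,z_3)=(0,1,-1)$ has probability asymptotic to $1/(4n^2)$. On it, the vector $(2,-1,-1,0,\ldots,0)^\top$ is orthogonal to $\operatorname{col}(\mathbf X)$, so every loss is at least $(2n^2-2)^2/6$. The minimum unconditional risk therefore diverges, while $p=2$.

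With probability tending to one, however, no $z_i$ vanishes, both signs occur, and $\sum_iz_i\ne0$. Then every $\mu_i$ equals one, and the left singular vectors are proportional to the indicators of the two sign groups. Let $\bar y$ be the overall mean response and $\bar y_-$ the mean response in the group $z_i=-1$. Given such a design, these are jointly normal with means one, and their correlation tends in probability to $2^{-1/2}$. Thus $P(\bar y>1>\bar y_-)\to1/8$.

On this event, weight $1/\bar y$ on the intercept-only model and the remaining weight on the empty model give $\tilde L=0$. Every scalable fit is at most $\max(\bar y_-,0)<1$ on the group $z_i=-1$, so $\inf L>0$. The two minimum losses are therefore not equivalent.

## 5. Conclusion and Discussion

Under Conditions C.1′ and C.2, the scalable and traditional minimum losses agree asymptotically because both are dominated by the same approximation error. Under C.3 and C.4 as well, the Mallows and Jackknife fits are close enough to the full least squares fit to share this property.

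The argument also shows what these theorems leave open. By (S.2) below, the full least squares fit is itself asymptotically optimal under C.1′ and C.2. Any gain from averaging over that fit is thus of smaller order than the loss, and the theorems do not measure it. Explaining the numerical gains reported by Zhu et al. (2022) would call for a comparison of the losses after the common approximation error is subtracted. We do not address that problem or their screening procedures for $p\ge n$.

## Supplementary Materials

### S.1. Proof of Theorem 1

Let $b=\|\boldsymbol\mu-\mathbf H\boldsymbol\mu\|^2$. By the Pythagorean identity,
$$
\|\mathbf v-\boldsymbol\mu\|^2=b+\|\mathbf v-\mathbf H\boldsymbol\mu\|^2
\qquad\text{for all }\mathbf v\in\operatorname{col}(\mathbf X). \tag{S.1}
$$
Both families of estimators lie in $\operatorname{col}(\mathbf X)$ and contain $\mathbf H\mathbf y$, whose loss is $b+\|\mathbf H\mathbf e\|^2$. Therefore
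$$
\inf L,\quad \inf\tilde L,\quad L(\mathbf 1)\ \in\ \big[\,b,\ b+\|\mathbf H\mathbf e\|^2\,\big]. \tag{S.2}
$$
Since the errors are uncorrelated and $\operatorname{tr}\mathbf H=p$,
$$
E\|\mathbf H\mathbf e\|^2=\sum_{i=1}^nH_{ii}\sigma_i^2\le\bar\sigma^2p,
\qquad\text{and so}\qquad
\xi_n\le E\{L(\mathbf 1)\}\le b+\bar\sigma^2p. \tag{S.3}
$$
Thus $b\ge\xi_n-\bar\sigma^2p>0$, and (S.2) gives
$$
E\left|\frac{\inf L}{\inf\tilde L}-1\right|\le\frac{E\|\mathbf H\mathbf e\|^2}{b}\le\frac{\bar\sigma^2p}{\xi_n-\bar\sigma^2p}.
$$
Under C.2 this bound tends to zero, and Markov's inequality gives convergence in probability. ∎

### S.2. Proof of Theorem 2

Since $\xi_n\le L(\mathbf 0)=\|\boldsymbol\mu\|^2\le c_3n$, Condition C.2 gives $p/n\to0$. Take $n$ large enough that $n\ge2p$ and $\xi_n\ge2\bar\sigma^2p$. Then $b\ge\xi_n/2$ by (S.3).

Let $d=\|\hat{\boldsymbol\mu}(\hat{\mathbf w})-\mathbf H\mathbf y\|$. By (S.1), (S.2), and the triangle inequality, both $L(\hat{\mathbf w})$ and $\inf\tilde L$ lie in $[\,b,\ b+(d+\|\mathbf H\mathbf e\|)^2\,]$. Hence
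$$
E\left|\frac{L(\hat{\mathbf w})}{\inf\tilde L}-1\right|
\le\frac{2E(d^2)+2\bar\sigma^2p}{\xi_n/2}.
$$
Because $E\|\mathbf y\|^2\le(c_3+\bar\sigma^2)n$, it suffices to find a constant $C$ such that, for all large $n$,
$$
d^2\le C\,\frac pn\,\|\mathbf y\|^2. \tag{S.4}
$$
Put $r=\|\mathbf y-\mathbf H\mathbf y\|\le\|\mathbf y\|$. The Pythagorean identity gives
$$
\|\mathbf y-\hat{\boldsymbol\mu}(\hat{\mathbf w})\|^2=r^2+d^2. \tag{S.5}
$$

*Mallows weights.* The penalty is nonnegative, so
$$
r^2+d^2\le\mathcal M(\hat{\mathbf w})\le\mathcal M(\mathbf 1)=r^2+\frac{2p\,r^2}{n-p}.
$$
This proves (S.4) with $C=4$.

*Jackknife weights.* Take $n$ large enough that $\delta=2c_2p/n\le1$. Then $u_{ij}^2\le c_2/n\le1/2$ by C.3. Since $\mathbf I_n-\mathbf H_j$ is an orthogonal projection,
$$
\|\mathbf H_j^{\rm JMA}-\mathbf H_j\|
=\|(\mathbf D_j-\mathbf I_n)(\mathbf H_j-\mathbf I_n)\|
\le\max_i\frac{u_{ij}^2}{1-u_{ij}^2}\le\frac{2c_2}{n}.
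$$
Summing over $j$ shows that $\mathcal J(\mathbf w)^{1/2}$ and $\|\mathbf y-\hat{\boldsymbol\mu}(\mathbf w)\|$ differ by at most $\delta\|\mathbf y\|$ for every $\mathbf w\in\mathcal H$. By (S.5),
$$
(r^2+d^2)^{1/2}
\le\mathcal J(\hat{\mathbf w})^{1/2}+\delta\|\mathbf y\|
\le\mathcal J(\mathbf 1)^{1/2}+\delta\|\mathbf y\|
\le r+2\delta\|\mathbf y\|.
$$
Squaring gives $d^2\le4\delta(1+\delta)\|\mathbf y\|^2\le8\delta\|\mathbf y\|^2$, which is (S.4) with $C=16c_2$. ∎
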